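# A Staircase Trade-off Between Rounds and Approximation for Gross Substitutes with Queries of Intermediate Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the size of value queries affects the adaptive complexity of maximizing a monotone gross substitutes function on $n$ elements under a cardinality constraint $k$. Queries may contain at most $sk$ elements. Our main result is that a $1-\epsilon$ approximation takes
$$\left(\lfloor 1/\epsilon\rfloor+o(1)\right)\frac{\log (n/k)}{\log s}$$
rounds, with upper and lower bounds that agree in the leading constant. This holds for every constant $\epsilon\in(0,1)$ whose inverse is not an integer, when $\lceil\log n\rceil^4\le k\le n^{0.99}$ and $\omega(\log\log n)\le \log s\le o(\log n/(\log\log n)^2)$. In this range the best ratio is a step function of the number of rounds, with values $0,\frac12,\frac23,\frac34,\dots$. The lower bound construction uses OXS functions and applies to every query size. For unrestricted queries, it shows that $\Omega(\min\{1/\epsilon,\ \log n/\log\log n\})$ rounds are necessary.

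## 1 Introduction

This paper asks how much parallel time can be saved by evaluating a gross substitutes function on large sets. Gross substitutes are the valuations for which ascending auctions reach market equilibria [6, 11]. They are submodular, and the greedy algorithm maximizes them exactly under a cardinality constraint $k$, but it does so in $k$ sequential steps.

The *adaptivity* of an algorithm, introduced by Balkanski and Singer [1], counts its sequential rounds of polynomially many value queries. For monotone submodular functions, a constant approximation needs $\Omega(\log n/\log\log n)$ rounds whatever the size of the queries [1]. Li, Liu and Vondrák [10] showed that approaching the ratio $1-1/e$ within $\epsilon$ also costs a number of rounds polynomial in $1/\epsilon$. These bounds do not cover the subclass of gross substitutes.

The closest earlier work is that of Kupfer, Qian, Balkanski and Singer [8]. They obtain a $1-\epsilon$ approximation for gross substitutes in $O(\log(n)/\epsilon^3)$ rounds and prove two lower bounds. With queries of size $O(k)$, a constant approximation needs $\Omega(\log n/\log\log n)$ rounds. With unrestricted queries, a single round cannot beat $1/2$. These bounds concern the two extremes of query size, and neither shows that the number of rounds must keep growing with the accuracy.

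> *What is the best approximation for gross substitutes in $r$ rounds when queries may be $s$ times larger than a feasible set?*

**Main results.** We answer this question for a wide intermediate range of $s$. Logarithms are in base 2.

**Theorem 1.** *Fix $\epsilon\in(0,1)$ such that $1/\epsilon$ is not an integer. Let $\lceil\log n\rceil^4\le k\le n^{0.99}$, and let $s$ be an integer with $\log s=\omega(\log\log n)$ and $\log s=o(\log n/(\log\log n)^2)$. With polynomially many queries of size at most $sk$, the number of rounds necessary and sufficient for an expected $1-\epsilon$ approximation for monotone gross substitutes is*
$$\left(\lfloor 1/\epsilon\rfloor+o(1)\right)\frac{\log(n/k)}{\log s}.$$

Thus, with $\rho\log(n/k)/\log s$ rounds for a non-integer constant $\rho>0$, the best ratio tends to $\lfloor\rho\rfloor/(\lfloor\rho\rfloor+1)$. For example, increasing $\rho$ from $1.01$ to $1.99$ gains nothing asymptotically, while increasing it to $2.01$ raises the ratio from $1/2$ to $2/3$.

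The lower bound (Theorem 3) holds for every $s\ge1$, and both lower bounds of [8] follow from it. For unrestricted queries it gives $\Omega(\min\{1/\epsilon,\log n/\log\log n\})$ rounds (Corollary 1). Hence the factor $\epsilon^{-3}$ in [8] cannot be replaced by a bound free of both $\epsilon$ and $n$, and exact maximization needs $\Omega(\log n/\log\log n)$ rounds at any query size.

We do not determine the leading constant when $1/\epsilon$ is an integer or when $s$ is outside the stated range, for instance when $s=O(1)$.

### 1.1 Technical Overview

**The algorithm.** We draw a sample $Q$ of about $sk$ elements. For every other element $e$, in parallel, we run an ascending auction on $Q+e$ with $J$ price increments of size $\eta$. If $e$ drops out, the exchange property shows that a member of $Q$ can replace it in any solution at a loss of one increment. If more than $k$ elements survive an auction, they contain a solution of value $J\eta k$. Otherwise only an $O(1/s)$ fraction of the elements survive their own auctions. So $J$ rounds shrink the ground set by a factor of about $s$, and balancing $J\eta k$ against $\mathrm{OPT}-\eta k$ gives the ratio $J/(J+1)$.

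Sampling and pruning goes back to Clarkson [4] and was applied to submodular functions by Kumar et al. [7]. The event that an algorithm keeps $e$ on input $Q+e$ is central in Barbosa et al. [3], and we count survivors as in Gärtner and Welzl [5]. What we add is the short auction, in which all low-marginal elements leave simultaneously and yet each costs only one increment.

**Lower bounds.** As in [1, 8], elements lie in layers of geometrically decreasing size, and each round reveals one layer. In the multi-round construction of [8], a large query saturates all the bad layers at once and exposes the good elements. We prevent this by offering slots of $J$ different values, with lower-valued slots more numerous. Every element can use every slot, and sufficiently deep elements earn one extra unit.

The known elements of a large query push one another into low-valued slots. The few hidden elements can then all earn their extra unit in the slots of the *next* layer, so their true depth has no effect on the answer. The $J$ values must cover query sizes from $k$ to $sk$, and consecutive layers need only differ in size by a factor of about $s^{1/J}$.

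## 2 Preliminaries

Functions $f:2^N\to\mathbb R_{\ge0}$ are monotone with $f(\emptyset)=0$, and $|N|=n$. We write $S+e$ and $S-e$ for insertion and deletion, and $f_S(T)=f(S\cup T)-f(S)$. Let $\mathrm{OPT}(X)=\max\{f(S):S\subseteq X,\ |S|\le k\}$ and $\mathrm{OPT}=\mathrm{OPT}(N)$. An algorithm is *$r$-adaptive* if it makes its queries in $r$ batches, each depending only on its random bits and the answers to earlier batches.

A function is *gross substitutes* if, whenever some item prices increase, the items of a demanded set whose prices did not change lie in some new demanded set. Here a demanded set maximizes value minus price. Such functions are submodular. The class is closed under restriction, under contraction $f\mapsto f_S$, and under adding elements that never affect the value [11].

An *OXS* function is specified by a set of slots and weights $w(e,\sigma)\ge 0$. Its value on $S$ is the maximum weight of a matching between $S$ and the slots. OXS functions are gross substitutes [9].

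We use two known properties of monotone gross substitutes functions.

**Lemma 1** ([11]; see [8, Lemma 1]). *If $|O|\le|P|$ and $e\in O\setminus P$, then some $b\in P\setminus O$ satisfies*
$$f(O)+f(P)\le f(O-e+b)+f(P+e-b).$$

The cited statement has $|O|=|P|$. The general case follows by padding $O$ with new elements that never affect the value.

**Lemma 2** ([8, Lemma 5]). *Let $M_i(f)$ be the maximum of $f$ over sets of size $i$. For every proper subset $T$ of the ground set, $\max_{e\notin T}f_T(e)\ge M_{|T|+1}(f)-M_{|T|}(f)$.*

We also use two Chernoff bounds. If $X$ is a sum of independent indicators with mean $\mu$, then
$$\Pr[X\ge x]\le 2^{-x}\ \text{ for } x\ge 6\mu,\qquad \Pr[X\le\mu/2]\le e^{-\mu/8}.\tag{1}$$

## 3 About $J\log(n/k)/\log s$ Rounds Suffice to Approach $J/(J+1)$

This section proves the upper bound. We first analyze the auction, then use it to shrink the ground set, and finally assemble the algorithm.

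### 3.1 AUCTION Analysis

**Algorithm 1** AUCTION$(T,\eta,J)$

1. $G_0\leftarrow T$.
2. For $i=1,\dots,J$:
   - if $|G_{i-1}|\le k$, set $G_i\leftarrow G_{i-1}$;
   - otherwise set $G_i\leftarrow\{b\in G_{i-1}: f_{G_{i-1}-b}(b)\ge i\eta\}$.
3. Return $\mathrm{core}(T)=G_J$.

AUCTION is deterministic, takes at most $J$ rounds, and queries only subsets of $T$.

Say that a set $Q$ *$\eta$-covers* an element $e\notin Q$ if, for every $O\subseteq N$ with $e\in O$ and $|O|\le k$, some $b\in Q\setminus O$ satisfies $f(O-e+b)\ge f(O)-\eta$. If $Z\subseteq X$ $\eta$-covers every element of $X\setminus Z$, then replacing the elements of an optimal solution one at a time gives
$$\mathrm{OPT}(Z)\ge \mathrm{OPT}(X)-\eta k.\tag{2}$$

**Lemma 3.** *Let $f$ be monotone gross substitutes.*

*(a) If $|\mathrm{core}(T)|>k$, then every $k$-subset of $\mathrm{core}(T)$ has value at least $J\eta k$.*

*(b) If $e\in T\setminus\mathrm{core}(T)$, then $T-e$ $\eta$-covers $e$.*

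*Proof.* We first observe that
$$|G_i|>k\quad\Longrightarrow\quad f_{G_i-b}(b)\ge i\eta\ \text{ for all } b\in G_i.\tag{3}$$
For $i=0$ this is monotonicity. For $i\ge1$ we have $|G_{i-1}|>k$, so $b$ passed the test in step $i$, and submodularity gives (3). Part (a) follows from (3) with $i=J$ and submodularity.

For (b), suppose $e$ is removed in step $i$, and let $G=G_{i-1}$. Then $|G|>k$ and $f_{G-e}(e)<i\eta$. Given $O\ni e$ with $|O|\le k$, apply Lemma 1 with $P=G-e$. We obtain $b\in G\setminus O$ with
$$f(O-e+b)-f(O)\ \ge\ f(G-e)-f(G-b)\ =\ f_{G-b}(b)-f_{G-e}(e).$$
By (3), the right side is at least $(i-1)\eta-i\eta=-\eta$. $\square$

### 3.2 SIEVE Analysis

The next procedure takes a set $X$ and an integer width $m$ with $k<m\le|X|$.

**Algorithm 2** SIEVE$(X,m,\eta,J,\beta)$

1. Run $\lceil\log(1/\beta)\rceil$ independent trials in parallel. In each trial:
   - draw a uniformly random $Q\subseteq X$ of size $m-1$;
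   - run AUCTION$(Q+e,\eta,J)$ for all $e\in X\setminus Q$ in parallel;
   - set $V\leftarrow\{e\in X\setminus Q: e\in \mathrm{core}(Q+e)\text{ and }|\mathrm{core}(Q+e)|\le k\}$.
2. If some core has more than $k$ elements, return $k$ of them as a *solution*.
3. Otherwise return a pair $(Q,V)$ with $|V|\le 2k|X|/m$. If no trial has one, *fail*.

**Lemma 4.** *SIEVE takes at most $J$ rounds, queries sets of size at most $m$, and fails with probability at most $\beta$. A returned solution has value at least $J\eta k$. If it returns $(Q,V)$, then $Q$ $\eta$-covers every element of $X\setminus(Q\cup V)$.*

*Proof.* The bounds on rounds and query size are immediate, and the last two claims follow from Lemma 3.

Consider one trial, and let $e$ be uniform in $X\setminus Q$. Conditioned on the set $T=Q+e$, the element $e$ is uniform in $T$. Since $\mathrm{core}(T)$ depends only on $T$, the probability that it contains $e$ and has size at most $k$ is at most $k/m$. Hence $\mathbb E|V|\le k|X|/m$. By Markov's inequality, each trial has $|V|\le 2k|X|/m$ with probability at least $1/2$. $\square$

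### 3.3 The Low Adaptivity Algorithm

Once the ground set is not much larger than $k$, we finish with a variant of the algorithm of [8], which builds on adaptive sequencing [2]. Stopping its inner loop early makes the number of rounds independent of $k$. The proof is in Appendix A.

**Lemma 5.** *Let $1/\delta\ge2$ be an integer, $D\ge1$, $v>0$ and $|Y|\le Dk$. There is an $O(\delta^{-4}\log(D/\delta))$-adaptive algorithm FINISH$(Y,v,\delta)$ that queries sets of size at most $k+1$ and returns a feasible set $S$. If $v\ge \mathrm{OPT}$, then $\mathbb E f(S)\ge \mathrm{OPT}(Y)-5\delta v$.*

The main algorithm takes an estimate $v$ of OPT. Define
$$h_0=\lceil\log(s(\log n+1))\rceil,\qquad h_{i}=\lceil (h_{i-1}+1)/2\rceil,\qquad H=\lceil\log h_0\rceil,\qquad \beta=\frac{\delta}{\log n+2h_0}.$$
If a call to SIEVE returns a solution, the algorithm stops and returns it. If a call fails, the algorithm returns $\emptyset$.

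**Algorithm 3** AUCTION SIEVING$(v,J,\delta)$

1. *Shrink.* Set $X\leftarrow N$ and $Z\leftarrow\emptyset$. While $|X|>sk$:
   - $(Q,V)\leftarrow$ SIEVE$\big(X,\ sk,\ \frac{v}{(J+1)k},\ J,\ \beta\big)$;
   - $Z\leftarrow Z\cup Q$ and $X\leftarrow V$.

   After the loop, set $Z\leftarrow Z\cup X$.
2. *Split.* Start with the single piece $Z$. For $i=1,\dots,H$, in parallel for all pieces $X$ with $|X|>2^{h_i}k$, replace $X$ by the two pieces returned by SIEVE$\big(X,\ 2^{h_i}k,\ \frac{\delta v}{Hk},\ H/\delta,\ \beta\big)$.
3. *Finish.* Return FINISH$(Y,v,\delta)$, where $Y$ is the union of the pieces.

**Theorem 2.** *Let $J\ge1$ and $s$ be integers with $16\log n\le s\le n$, and let $\delta\in(0,1)$. For monotone gross substitutes and any $k\le n$, there is an algorithm that makes $\mathrm{poly}(n,J,1/\delta)$ queries of size at most $sk$, uses*
$$J\,\frac{\log(n/k)}{\log(s/2)}+O\!\left(\delta^{-5}(\log\log s)^2\right)$$
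*rounds, and returns a feasible set $S$ with $\mathbb E f(S)\ge\left(\frac J{J+1}-\delta\right)\mathrm{OPT}$.*

*Proof.* By rescaling $\delta$, it suffices to prove the bound with loss $11\delta$ when $1/\delta\ge2$ is an integer.

One round finds $a=\max_e f(e)$, and $a\le \mathrm{OPT}\le ka$. We may assume $a>0$. Run Algorithm 3 in parallel for $v=(1+\delta)^ia$, $0\le i\le\lceil\log_{1+\delta}k\rceil$, and use one last round to select the best output. One of these estimates satisfies $\mathrm{OPT}\le v\le(1+\delta)\mathrm{OPT}$.

*Rounds and query sizes.* These bounds hold for every $v$. The $i$-th iteration of Step 1 takes place only if $sk<n(2/s)^{i-1}$, which implies $(s/2)^i<n/k$. So there are at most $\log(n/k)/\log(s/2)\le\log n$ iterations, each of at most $J$ rounds. In particular, $|Z|\le(\log n+1)sk\le 2^{h_0}k$.

After iteration $i$ of Step 2, every piece has size at most $2^{h_i}k$. This follows by induction, because $|Q|<2^{h_i}k$ and $|V|\le 2^{h_{i-1}+1-h_i}k\le2^{h_i}k$. The integers $h_i$ satisfy $0\le h_i-2\le(h_{i-1}-2)/2$, so $h_H=2$. Thus
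$$|Y|\le 2^H\cdot4k\le 8h_0k=O(k\log s).$$
The widths in Step 2 are at most
$$2^{h_1}k\le 2^{h_0/2+1}k\le\sqrt{8s(\log n+1)}\;k\le sk.$$
Step 2 takes at most $H^2/\delta$ rounds, with $H=O(\log\log s)$. Step 3 takes $O(\delta^{-4}\log(\delta^{-1}\log s))$ rounds. Both fit in the additive term.

*Approximation.* Take $\mathrm{OPT}\le v\le(1+\delta)\mathrm{OPT}$. There are at most $\log n+2h_0$ calls to SIEVE, so the probability that any fails is at most $\delta$. By Lemma 4, a solution returned in Step 1 has value at least $Jv/(J+1)$, and one returned in Step 2 has value at least $v$. Either is good enough.

Suppose the algorithm reaches Step 3. Every element discarded in Step 1 is covered by a sample, and all the samples are kept in $Z$. A *single* application of (2) therefore gives
$$\mathrm{OPT}(Z)\ge \mathrm{OPT}-\frac v{J+1}.$$
By (2) again, each iteration of Step 2 lowers the optimum of the union of the pieces by at most $\delta v/H$. Lemma 5 now gives expected value at least
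$$\mathrm{OPT}-\frac{v}{J+1}-6\delta v\ \ge\ \Big(\frac J{J+1}-10\delta\Big)\mathrm{OPT}.$$
Failures cost at most a further $\delta\,\mathrm{OPT}$. $\square$

## 4 Lower Bounds

We now show that beating $(J-1)/J$ takes essentially as many rounds as Theorem 2 spends to approach $J/(J+1)$. Throughout this section, $\ell=\lceil\log n\rceil$.

**Theorem 3.** *Let $J,r\ge1$ and $k\ge\ell^4$ be integers, let $s\ge1$, and suppose that*
$$(64\ell^2)^{r+1}\,s^{r/J}\le n/k.\tag{4}$$
*There is a distribution over OXS functions on $n$ elements with the following property. Any randomized $r$-adaptive algorithm that makes at most $q$ queries, each of size at most $sk$, returns a feasible set $S$ with*
$$f(S)>\Big(1-\frac1J+\frac1{J\ell}\Big)\mathrm{OPT}$$
*with probability at most $(q+2)\,2^{-\lfloor k/\ell^2\rfloor}$.*

This probability is $n^{-\omega(1)}$ for polynomial $q$. When $k=n^{\Omega(1)}$, the bound also rules out algorithms with $2^{n^{c}}$ queries, for some $c>0$.

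**The construction.** Set
$$g=\max\{2,\lceil s^{1/J}\rceil\},\qquad L=32\ell^2g,\qquad K_p=\lfloor k/\ell^2\rfloor\, g^{J-p}\quad\text{for } p\in[J].$$
We will use the following facts, the last of which comes from (4):
$$g^J\ge s,\qquad L\le 64\ell^2s^{1/J},\qquad k\le2\ell^2K_J,\qquad r+1\le\ell.$$

Each element $e$ independently receives a *depth* $d(e)\in\{0,\dots,r+1\}$, with
$$\Pr[d(e)\ge i]=L^{-i}\quad(0\le i\le r),\qquad \Pr[d(e)=r+1]=\frac{L^{-r}}{32\ell^2}.$$
Elements of depth $r+1$ are *good*.

Each slot has a type $(i,p)$, where $i$ is its *index* and $p$ its *level*. The slots are:

- $K_p$ slots of type $(i,p)$ for every $i\in[r]$ and $p\in[J]$;
- $k$ slots of type $(r+1,J)$.

The weight of $e$ in a slot $\sigma$ of type $(i,p)$ is
$$w(e,\sigma)=\begin{cases}p&\text{if } d(e)\ge i,\\ p-1&\text{otherwise.}\end{cases}$$
Let $f$ be the resulting OXS function. Let $d_t=\min\{d,t\}$, and let $f^{(t)}$ be the OXS function defined in the same way with $d_t$ in place of $d$.

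**The analysis.** We show that round $t$ reveals nothing beyond $d_t$. For $t\in[r]$, call a set $S$ *$t$-typical* if
$$|\{e\in S:d(e)\ge t\}|\le\max\{K_J,\ 6|S|/L\}.$$

**Lemma 6.** *If $S$ is $t$-typical and $|S|\le sk$, then $f(S)=f^{(t)}(S)$.*

*Proof.* Let $A=\{e\in S:d(e)\ge t\}$. Call a pair $(e,\sigma)$ *deep* if $e\in A$ and the index of $\sigma$ exceeds $t$. The weights defining $f^{(t)}$ are at most those defining $f$, and for elements of $S$ they differ only on deep pairs. So it suffices to find an optimal matching for $f(S)$ with no deep pair.

Take an optimal matching with the fewest deep pairs, and suppose it contains a deep pair $(e,\sigma)$. We have
$$\frac{6|S|}L\le\frac{6s\cdot2\ell^2K_J}{32\ell^2g}\le \frac{sK_J}{g}\le K_1,$$
and so $|A|\le K_1$. Let $p$ be the largest level with $|A|\le K_p$. Since $e$ occupies $\sigma$, some slot $\tau$ of type $(t,p)$ holds no element of $A$.

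Note that $w(e,\tau)=p$, and that replacing $e$ in $\sigma$ by any other element loses at most $1$. There are three cases.

*Case 1: $\tau$ holds an element $u$.* Then $u\notin A$, so $w(u,\tau)=p-1$. Swap $e$ and $u$. This gains $1$ in $\tau$ and loses at most $1$ in $\sigma$.

*Case 2: $\tau$ is empty and $p=J$.* Move $e$ to $\tau$. No weight exceeds $J$, so nothing is lost.

*Case 3: $\tau$ is empty and $p<J$.* Then $|A|>K_{p+1}\ge K_J$, and typicality gives $|S|\ge L|A|/6$. Hence
$$|S\setminus A|\ge(L/6-1)|A|>4\ell^2gK_{p+1}=4\ell^2K_p.$$
Since $g\ge2$, the number of slots of level at least $p$ is at most
$$k+2rK_p\le4\ell^2K_p.$$
So some $u\in S\setminus A$ is unmatched or occupies a slot of level below $p$. It currently contributes at most $p-1$. Move $e$ to $\tau$ and $u$ to $\sigma$. We gain $p$ in $\tau$, lose at most $1$ in $\sigma$, and lose at most $p-1$ in the former position of $u$.

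In every case the weight does not decrease and the number of deep pairs drops by one. This contradicts the choice of the matching. $\square$

*Proof of Theorem 3.* Fix the random bits of the algorithm. Consider a simulated run in which round $t$ is answered using $f^{(t)}$. (If the simulation would exceed the limits on queries or output an infeasible set, we stop it and output $\emptyset$.) In this run, the queries of round $t$ are determined by $d_{t-1}$, and the output is determined by $d_r$.

*The simulation agrees with the real run.* Condition on $d_{t-1}$. Elements with $d_{t-1}(e)=t-1$ have depth at least $t$ independently with probability $1/L$, and no other element does. By (1), each query of round $t$ fails to be $t$-typical with probability at most $2^{-K_J}$. So, except with probability $q2^{-K_J}$, every simulated query is typical for its round. In that event, Lemma 6 and induction on the rounds show that the two runs coincide.

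*The simulated output has low value.* Let $S$ be this output, and condition on $d_r$. The number of good elements in $S$ is a sum of independent indicators with mean at most $k/(32\ell^2)\le K_J/16$. By (1), it is at most $K_J$ except with probability $2^{-K_J}$.

A matched element has weight $J$ only if it is good or occupies one of the $rK_J$ slots of level $J$ and index at most $r$. All other weights are at most $J-1$. Therefore
$$f(S)\le(J-1)k+(r+1)K_J\le(J-1)k+k/\ell.$$

*The optimum is large.* By (4), the expected number of good elements is
$$\frac{nL^{-r}}{32\ell^2}\ge\frac{2n}{(64\ell^2)^{r+1}s^{r/J}}\ge2k.$$
By (1), there are at least $k$ good elements except with probability $e^{-k/4}\le2^{-K_J}$. Matching them to the slots of type $(r+1,J)$ gives $\mathrm{OPT}=Jk$.

A union bound over the three exceptional events completes the proof. $\square$

**Matching the two bounds.**

*Proof of Theorem 1.* Let $J=\lfloor1/\epsilon\rfloor$ and $B=\log(n/k)/\log s$. Since $1/\epsilon$ is not an integer,
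$$\frac{J-1}J<1-\epsilon<\frac J{J+1}.$$

For the upper bound, apply Theorem 2 with the constant $\delta=\frac J{J+1}-(1-\epsilon)$. The assumptions give $16\log n\le s\le n$ for large $n$, and $B=\omega((\log\log n)^2)$. So the algorithm uses $(J+o(1))B$ rounds.

For the lower bound, fix $\gamma\in(0,1)$ and let $r=\lfloor(J-\gamma)B\rfloor$. Then $s^{r/J}\le(n/k)^{1-\gamma/J}$. Since $\log s=\omega(\log\log n)$, we also have $(64\ell^2)^{r+1}=(n/k)^{o(1)}$. Thus (4) holds for large $n$. By Theorem 3, every $r$-adaptive algorithm has expected ratio at most $\frac{J-1}{J}+o(1)<1-\epsilon$ on some instance. As $\gamma$ was arbitrary, the theorem follows. $\square$

**The two extremes of query size.** Taking $J=1$, $k=\ell^4$ and $s=O(1)$ in Theorem 3 recovers the $\Omega(\log n/\log\log n)$ bound of [8]. Taking $s=n/k$ removes the restriction on queries.

**Corollary 1.** *Consider algorithms for OXS maximization under a cardinality constraint that make polynomially many queries of arbitrary size.*

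*(a) For every constant $r$, no $r$-adaptive algorithm has expected ratio above $\frac r{r+1}+o(1)$.*

*(b) For $0<\epsilon\le1/2$, possibly depending on $n$, an expected $1-\epsilon$ approximation requires $\Omega(\min\{1/\epsilon,\ \log n/\log\log n\})$ rounds.*

*Proof.* Take $k=\ell^4$ and $s=n/k$. For (a), condition (4) holds with $J=r+1$ and large $n$.

For (b), let $J=\lfloor1/(2\epsilon)\rfloor\ge1/(4\epsilon)$. Condition (4) holds whenever
$$(r+1)\left(\frac{\log(64\ell^2)}{\log(n/k)}+4\epsilon\right)\le1.$$
For such $r$, the ratio is at most $1-\frac32\epsilon$ with probability $1-o(1)$, and it never exceeds $1$. Its expectation is therefore below $1-\epsilon$ for large $n$. $\square$

The case $r=1$ of part (a) is the $1/2$ bound of [8].

## A Proof of Lemma 5

The random prefixes below come from [2]. The capped first threshold and the comparison with greedy come from [8].

**The algorithm.** If $|Y|\le k$, return $Y$. Otherwise start with $S=\emptyset$, append elements as described below, and stop as soon as $|S|=k$. Process the thresholds $\tau=j\delta v/k$ for $j=\delta^{-2},\dots,1$ as follows.

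1. Set $A\leftarrow\{e\in Y:f_S(e)\ge\tau\}$.
2. While $|A|>\delta^4k$:
   - order $A$ uniformly at random as $a_1,a_2,\dots$;
   - in one round, compute $A_i=\{e\in A:f_{S\cup\{a_1,\dots,a_i\}}(e)\ge\tau\}$ for all $i\le\min\{|A|,k-|S|\}$;
   - take the first $i$ with $|A_i|\le(1-\delta^2)|A|$ or $i=k-|S|$;
   - append $a_1,\dots,a_i$ to $S$ and set $A\leftarrow A_i$.
3. Append the remaining elements of $A$.

After the last threshold, append arbitrary elements of $Y\setminus S$.

The index in Step 2 exists because an element already in the prefix has marginal contribution zero. Each threshold takes $O(\delta^{-2}\log(D/\delta))$ rounds, which gives the claimed adaptivity. All queries have size at most $k+1$.

**The analysis.** By submodularity, $A$ always contains every element of $Y$ with marginal contribution at least $\tau$. So all marginal contributions are below $\tau$ once that threshold has been processed.

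Call an element *bad* if it is appended during threshold $\tau$ with marginal contribution below $\tau$. In Step 2, the decision to append $a_i$ depends only on $a_1,\dots,a_{i-1}$, and it implies $|A_{i-1}|>(1-\delta^2)|A|$. Thus each element appended there is bad with conditional probability at most $\delta^2$. Step 3 appends at most $\delta^{-2}\cdot\delta^4k$ elements in total. The number $b$ of bad elements therefore satisfies $\mathbb E b\le2\delta^2k$.

Let $S_1$ be the set selected during the first threshold, $v/(\delta k)$. Since $f(S_1)\le v$, at most $\delta k$ of its elements are not bad. Hence $\mathbb E|S_1|\le\delta k+2\delta^2k\le2\delta k$.

Every later element that is not bad has marginal contribution within $\delta v/k$ of the largest one available. Every later bad element is within $v/(\delta k)$ of it. Apply Lemma 2 to $f_{S_1}$ on $Y\setminus S_1$ at each later step, and sum:
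$$f(S)\ge f(S_1)+M_{k-|S_1|}(f_{S_1})-\delta v-\frac{bv}{\delta k}.$$
By monotonicity, the first two terms together are at least the best value of $k-|S_1|$ elements of $Y$. By submodularity, that value is at least $(1-|S_1|/k)\,\mathrm{OPT}(Y)$. Taking expectations and using $\mathrm{OPT}(Y)\le v$,
$$\mathbb Ef(S)\ge \mathrm{OPT}(Y)-2\delta v-\delta v-2\delta v=\mathrm{OPT}(Y)-5\delta v.\qquad\square$$
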